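# Failure Distribution and Small-Risk Asymptotics in Chance-Constrained Stochastic Optimal Control of Nondegenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A chance constraint limits how often a controlled system fails, but leaves the optimizer free to decide where. This paper determines that decision for small risk tolerance $\Delta$, in the exit-time formulation with control-affine dynamics and quadratic control cost. We assume smooth data, a smooth bounded connected safe set, nondegenerate noise, and a control that can act in the direction normal to the boundary. The matching condition of path integral control is not assumed. Each boundary point is assigned a local temperature $\lambda$, the ratio of noise intensity to control authority in the normal direction. We prove that the failure density under the dual variable $\eta$, multiplied by $e^{\eta/\lambda}$, converges uniformly as $\eta\to\infty$, and we identify the limit. Consequently, failures concentrate where $\lambda$ attains its maximum $\lambda_*$, whatever the initial state, drift and state costs. The cost saved by tolerating risk $\Delta$ is asymptotic to $\lambda_*\Delta\log(1/\Delta)$. For time-independent $\lambda$ with nondegenerate maxima, we obtain the optimal dual variable up to $o(1)$ and a Gaussian limit for the failure location.

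**Index Terms**—Chance-constrained stochastic optimal control, Exit distribution, Matching condition, Boundary layer.

## I. Introduction

### A. Motivation

A joint chance constraint counts all violations alike, although grazing a wall and striking a fragile object may have very different consequences. A designer who specifies only the total tolerance $\Delta$ should therefore ask where the optimal policy will spend it.

Patil, Duarte, Bisetti and Tanaka [1] formulate continuous-time chance-constrained stochastic optimal control (SOC) with exit times and solve it by dual ascent and path integrals. Their method uses the *matching condition*
$$\Sigma\Sigma^\top=\lambda\,GR^{-1}G^\top\quad\text{for a constant }\lambda>0,\tag{1}$$
which ties the noise matrix $\Sigma$ to the input matrix $G$ and the control weight $R$. They regard the required tuning of $R$ as mild, because the state costs remain adjustable [1, Remark 1].

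Under (1) our question has a short answer. On failing paths, the likelihood ratio in [1, Appendix C] depends on the dual variable only through a constant factor. Reducing $\Delta$ therefore scales down all failures in the same proportion.

This behavior turns out to be exceptional. For nondegenerate noise and constant matrices, any violation of (1) makes the failures migrate, as $\Delta\to0$, to the boundary points whose normal lies in one particular eigenspace. No adjustment of the state costs changes these points.

### B. Literature Review

Lagrangian methods for joint chance constraints are developed in discrete time in [2], and duality under expectation constraints in continuous time in [3]. Schmid et al. [4] discuss how optimal policies exploit cheap unsafe trajectories, and modify the objective to prevent this.

Under (1), the logarithmic transformation linearizes the Hamilton–Jacobi–Bellman (HJB) equation [5], [6], and the zero-risk problem is solved by conditioning [7], [8]. For relative-entropy costs, the multiplier of a chance constraint has a closed form [9]. Recent numerical work on chance-constrained path integral control also retains (1) [10].

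The closest analytical work begins with Lasry and Lions [11], who study state constraints through solutions of viscous HJB equations that blow up at the boundary. Gradient asymptotics are given in [12], [13], and the invariant density of the constrained process is studied in [14]. These results concern stationary problems with isotropic noise and cost, in which the boundary is never reached. We need estimates that are uniform in a large finite boundary value, for a temperature that varies along the boundary. Exit locations also concentrate in small-noise theory [15], where a quasipotential selects the exit point. Here the noise is fixed and the selection rule is local. We know of no earlier determination of the small-risk failure distribution without (1).

Our proofs borrow the logarithmic transformation [5], barriers of the type used in [11], and Krylov's method for estimating a solution divided by the distance to the boundary [16], in the barrier form due to Caffarelli [17, Section 9.9].

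### C. Contributions

Under the smoothness, nondegeneracy and actuation assumptions of Section II, we establish four results. (1) A logarithmic transformation with a variable temperature describes the boundary layer of the HJB equation, uniformly for large dual variables and up to the terminal time. (2) The failure density has an exact asymptotic form, with a prefactor given by the optimal zero-risk policy. (3) Every open part of the boundary has an explicit risk exponent, and the resulting concentration extends to near-optimal policies. (4) For a time-independent temperature with nondegenerate maxima, the dual variable and the optimal cost have three-term expansions, and the failure location has a Gaussian limit.

### Notation

The symbols $\nabla$ and $D^2$ denote spatial derivatives. We write $|v|_R^2=v^\top Rv$ and $\tau=T-t$, and $\mathrm{KL}$ is relative entropy. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on $\eta$, $\Delta$ or the point $(x,t)$.

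## II. Preliminaries

Let $\mathcal X_s\subset\mathbb R^n$ be the safe set, $\nu$ its inner unit normal, and
$$\mathcal Q=\mathcal X_s\times[t_0,T),\qquad \Gamma=\partial\mathcal X_s\times[t_0,T],\qquad \partial\mathcal Q=\Gamma\cup(\mathcal X_s\times\{T\}).$$
We call $\partial\mathcal X_s\times\{T\}$ the *corner*.

### A. Controlled Process

The state obeys
$$dx=f(x,t)\,dt+G(x,t)u\,dt+\Sigma(x,t)\,dw,\qquad x(t_0)=x_0\in\mathcal X_s,\tag{2}$$
where $w$ is a standard Wiener process. The control weight is $R(x,t)\succ0$, the running cost is $V(x,t)\ge0$, and the terminal cost is $\psi(x)\ge0$. Put
$$a=\Sigma\Sigma^\top,\qquad K=GR^{-1}G^\top,\qquad \mathcal A=\partial_t+f\cdot\nabla+\tfrac12\mathrm{Tr}(aD^2).$$
The following assumptions hold throughout.

**Assumption 1.** The set $\mathcal X_s$ is bounded, open and connected, with $C^\infty$ boundary. The data $f,G,\Sigma,R,V,\psi$ are $C^\infty$ near $\overline{\mathcal Q}$, and $\Sigma$ is square and invertible.

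**Assumption 2.** $G^\top\nu\ne0$ on $\Gamma$.

### B. Exit Time and Probability of Failure

Let $t_f$ be the exit time of $(x(t),t)$ from $\mathcal Q$. The system *fails* if $x(t_f)\in\partial\mathcal X_s$, and $P_{\rm fail}(u)$ is the probability of this event. A policy is *admissible* if it is progressively measurable and $\mathbb E\int_{t_0}^{t_f}|u|^2dt<\infty$. We write $Q^u$ for the law of its stopped trajectory.

Since $\Sigma$ is invertible, Girsanov's theorem shows that $Q^u$ is absolutely continuous with respect to the uncontrolled law. In particular, exit through the corner has probability zero.

### C. Local Temperature

**Definition 1.** The *local temperature* at $(y,t)\in\Gamma$ is
$$\lambda(y,t)=\frac{\nu^\top a\nu}{\nu^\top K\nu}.\tag{3}$$
We set $\lambda_*=\max_\Gamma\lambda$ and $\Gamma_*=\{(y,t)\in\Gamma:\lambda(y,t)=\lambda_*\}$.

When (1) holds, (3) is the constant appearing there.

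## III. Problem Formulation

We recall the problem of [1] and then collect the facts about its dual that we need.

### A. Chance-Constrained SOC Problem

**Problem 1.** Among admissible policies with $P_{\rm fail}(u)\le\Delta$, minimize
$$\mathcal C(u)=\mathbb E\Big[\psi(x(t_f))\mathbf 1_{x(t_f)\in\mathcal X_s}+\int_{t_0}^{t_f}\big(\tfrac12|u|_R^2+V\big)dt\Big].\tag{4}$$

Let $\mathcal C^*(\Delta)$ be the optimal value. The *failure distribution* is the law of $(x(t_f),t_f)$ under the optimal policy, conditioned on failure.

### B. Dual SOC Problem

Minimizing $\mathcal C+\eta P_{\rm fail}$ for $\eta\ge0$ leads to the HJB equation
$$\mathcal H[J]:=\mathcal AJ+V-\tfrac12|\nabla J|_K^2=0\quad\text{in }\mathcal Q,\tag{5}$$
with $J=\eta$ on $\partial\mathcal X_s\times[t_0,T)$ and $J=\psi$ on $\mathcal X_s\times\{T\}$. The data are discontinuous at the corner, and we do not smooth them. The next lemma uses standard arguments, given in Appendix B.

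**Lemma 1.**

(i) Let $J_1,J_2\in C^{2,1}(\mathcal Q)$ be bounded, and continuous on $\overline{\mathcal Q}$ off the corner. If $\mathcal H[J_1]\ge0\ge\mathcal H[J_2]$, and $J_1\le J_2$ on $\partial\mathcal Q$ off the corner, then $J_1\le J_2$.

(ii) Equation (5) has a unique bounded solution $J^\eta$ that is smooth on $\overline{\mathcal Q}$ off the corner. It is nonnegative and nondecreasing in $\eta$.

(iii) The feedback $u^\eta=-R^{-1}G^\top\nabla J^\eta$ is admissible. Let $Q^\eta$ be its law and $J_0^\eta=J^\eta(x_0,t_0)$. Every admissible $u$ satisfies
$$\mathcal C(u)+\eta P_{\rm fail}(u)-J_0^\eta=\tfrac12\mathbb E\int_{t_0}^{t_f}|u-u^\eta|_R^2dt\ \ge\ c\,\mathrm{KL}(Q^u\|Q^\eta).\tag{6}$$

(iv) The function $p(\eta)=P_{\rm fail}(u^\eta)$ is continuous and nonincreasing, and equals $dJ_0^\eta/d\eta$. If $p(\eta)=\Delta$, then $u^\eta$ is the unique solution of Problem 1 and $\mathcal C^*(\Delta)=J_0^\eta-\eta\Delta$.

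## IV. Main Results

We first describe $J^\eta$ near the boundary. We then construct the zero-risk policy and derive the asymptotics of the failure density. The last subsection converts these results from $\eta$ to $\Delta$.

### A. Boundary Layer of the Value Function

Choose a smooth function $d(x,t)$, positive in $\mathcal X_s$, that equals the distance to $\partial\mathcal X_s$ in the Riemannian metric $a(\cdot,t)^{-1}$ on a thin *collar* $\{d\le d_0\}$, where $d_0<1$. It is comparable to the Euclidean distance. Extend $\lambda$ to a smooth positive function on $\overline{\mathcal Q}$ that equals $1/|\nabla d|_K^2$ in the collar, and put $M=a-\lambda K$. Then
$$\nabla d^\top a\nabla d=1,\qquad \nabla d^\top M\nabla d=0\qquad\text{in the collar}.\tag{7}$$
The matching condition would give $M=0$. We will use only the scalar cancellation in (7).

**Definition 2.** An operator $\mathcal L=\pm\partial_t+\frac12\mathrm{Tr}(aD^2)+b\cdot\nabla$ is *repelling* on a subset of the collar if $|b|\le C/d$ and $\mathcal Ld\ge3/(4d)$ there.

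By (7), a repelling operator satisfies
$$\mathcal Ld^\theta\ge\tfrac\theta4d^{\theta-2}\quad(0<\theta\le1),\qquad \mathcal L\log d\ge0.\tag{8}$$

Define
$$h=\operatorname{erf}\big(d/\sqrt{2\tau}\big),\qquad \delta=e^{-\eta/\lambda},\qquad L=1+|\log d|.$$
As a function of the variables $(d,t)$, $h$ solves $h_t+\frac12h_{dd}=0$. Direct computation gives
$$cd\le h\le\frac{2d}{d+\sqrt\tau},\qquad e^{-d^2/(2\tau)}\le\frac{d\,h_d}h\le1,\qquad |\partial_t^iD^jh|\le C_{ij}\,h\,d^{-2i-j}.\tag{9}$$

**Lemma 2.** Let $\eta\ge0$, let $z\in C^{2,1}(\mathcal Q)$ take values in a compact interval $I\subset(0,\infty)$, and put $\xi=\delta+hz$. Then
$$-\frac{\xi}{\lambda h}\mathcal H[-\lambda\log\xi]=\mathcal Lz-\frac h{2\xi}\nabla z^\top M\nabla z+F,\tag{10}$$
where $\mathcal L=\partial_t+\frac12\mathrm{Tr}(aD^2)+b\cdot\nabla$, and $b,F$ are functions of $(x,t,z)$ with
$$|b|\le C/d,\qquad |F|\le CL^2/d,\qquad \mathcal Ld=h_d/h+O(L)\ \text{ in the collar}.\tag{11}$$
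The operator $\mathcal L$ is repelling on $\{d\le\epsilon_0\sqrt\tau\}$ for some $\epsilon_0>0$, and
$$\mathcal L\sqrt d\ge\tfrac18d^{-3/2}-C\tau^{-3/4}\quad\text{in }\mathcal Q.\tag{12}$$
The constants depend on $z$ only through $I$.

*Proof:* The chain rule gives
$$-\frac\xi\lambda\mathcal H[-\lambda\log\xi]=\mathcal A\xi-\frac{\nabla\xi^\top M\nabla\xi}{2\xi}+\beta_1\cdot\nabla\xi+\beta_0\xi,\tag{13}$$
where
$$\beta_1=\frac{a\nabla\lambda}\lambda+(\log\xi)K\nabla\lambda,\qquad \beta_0=\frac{(\log\xi)\mathcal A\lambda+\frac12(\log\xi)^2|\nabla\lambda|_K^2-V}{\lambda}.$$
Write $\nabla\xi=\zeta+h\nabla z$ with $\zeta=\nabla\delta+z\nabla h$. Dividing (13) by $h$ yields (10), with
$$b=f+\frac{a\nabla h}h-\frac{M\zeta}\xi+\beta_1,\qquad F=\frac1h\Big[\mathcal A\delta+z\mathcal Ah-\frac{\zeta^\top M\zeta}{2\xi}+\beta_1\cdot\zeta+\beta_0\xi\Big].$$

We have $c(\delta+h)\le\xi\le C$. Hence $|\log\xi|\le CL$ and $\xi/h\le C/d$. Every space-time derivative of $\delta$ of order $j$ is bounded by
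$$C_j\,\delta(1+|\log\delta|)^j\le C_j'\,\xi L^j,\tag{14}$$
as one sees by treating $\delta\ge h$ and $\delta<h$ separately.

In the collar, (7) gives $\mathcal Ah=h_d\,\mathcal Ad$ and $\nabla h^\top M\nabla h=\nabla d^\top M\nabla h=0$. Outside the collar, $h\ge c$ and the derivatives of $h$ are bounded. Consequently,
$$|\mathcal Ah|\le Ch/d,\qquad|\zeta|\le C(\xi L+h/d),\qquad|\zeta^\top M\zeta|\le C(h^2+\xi Lh/d+\xi^2L^2).$$
These bounds prove (11).

The repelling property follows from (9) and (11) when $\epsilon_0$ is small. In that region, (12) follows from (8). Elsewhere $|\mathcal L\sqrt d|\le Cd^{-3/2}\le C\tau^{-3/4}$, which again gives (12). ∎

**Theorem 1.** There exist $\eta_0<\infty$ and $\alpha\in(0,\frac12)$ such that, for every $\eta\ge\eta_0$,
$$e^{-J^\eta/\lambda}=\delta+hz,\qquad c\le z\le C,\qquad d|\nabla z|+d^2|D^2z|\le Cd^\alpha\quad\text{in }\mathcal Q.\tag{15}$$

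*Proof:* The first identity defines $z$.

*Step 1: Two-sided bounds.* Let $B=1+\max\sqrt d$ and $z_\pm=B\mp\sqrt d\in[1,2B]$. For $s\ge0$, put
$$\Psi_\pm(x,t;s)=-\lambda\log(e^{-s/\lambda}+hz_\pm).$$
Apply Lemma 2 to $z_\pm$, with $s$ in place of $\eta$. The last two terms of (10) are $O(L^2/d)$, so (12) absorbs them. Since $1-\partial_s\Psi_\pm=hz_\pm/(e^{-s/\lambda}+hz_\pm)$, we obtain
$$\pm\mathcal H[\Psi_\pm(\cdot\,;s)]\ge-C_1\tau^{-3/4}(1-\partial_s\Psi_\pm),$$
with $C_1$ independent of $s$.

Let $k(t)=k_0+4C_1\tau^{1/4}$ and $\eta_0=k(t_0)$. For $\eta\ge\eta_0$, define
$$J_\pm=\Psi_\pm(x,t;\eta\pm k(t))\mp k(t).$$
Then
$$\pm\mathcal H[J_\pm]=\pm\mathcal H[\Psi_\pm]-k'(t)(1-\partial_s\Psi_\pm)\ge0.$$
Both functions equal $\eta$ on $\partial\mathcal X_s\times[t_0,T)$. At time $T$ we have $J_+\le0\le\psi$, and $J_-\ge k_0-\lambda\log(1+2B)\ge\psi$ if $k_0$ is large. Lemma 1(i) gives $J_+\le J^\eta\le J_-$. Equivalently,
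$$e^{-k/\lambda}z_-\le z\le e^{k/\lambda}z_+.$$
Lemma 2 now applies to $z$ itself. Since the left side of (10) vanishes,
$$|\mathcal Lz|\le C(|\nabla z|^2+d^{-3/2}).\tag{16}$$

*Step 2: Behavior at the terminal time.* The function $z(\cdot,T)=e^{-\psi/\lambda}-\delta$ is bounded in $C^3$, uniformly in $\eta$. We claim that
$$|z(x,t)-z(x,T)|\le C\tau^{1/4}.\tag{17}$$
Let $v=e^{\pm Nz}$. For a large fixed $N$, (16) gives $\mathcal Lv\ge-C_2d^{-3/2}$. Fix $(x_1,t_1)\in\mathcal Q$, and put $\rho=\sqrt{T-t_1}$ and $\chi=(|x-x_1|^2+\rho^2)^{1/4}$. For $t\ge t_1$, consider
$$\Phi=A_1\big(\sqrt{d(x_1,T)}-\sqrt d\big)+A_2\chi+A_3\tau^{1/4}.$$
Take $A_1=8(C_2+2)$. Since $\sqrt d$ and $v(\cdot,T)$ are uniformly $\frac12$-Hölder, we can choose $A_2$ so that $\Phi(\cdot,T)\ge v(\cdot,T)-v(x_1,T)$. Young's inequality and $\tau\le\rho^2$ give
$$A_2\mathcal L\chi\le C(\rho^{-3/2}+\rho^{-1/2}/d)\le d^{-3/2}+C\tau^{-3/4}.$$
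By (12), we can then choose $A_3$ so that $\mathcal L\Phi\le-(C_2+1)d^{-3/2}$. The bounded function $U=v-v(x_1,T)-\Phi$ thus satisfies $\mathcal LU\ge d^{-3/2}$ and $U(\cdot,T)\le0$.

To apply the maximum principle without information on $\Gamma$, let $\varphi$ be the standard normal density and set
$$\Theta=\log h+g,\qquad g=\int_{\mathbb R}\log|d+\sqrt\tau s|\,\varphi(s)\,ds.$$
Jensen's inequality and (9) give $\Theta\le\log(2d)$. In the variables $(d,t)$ we have $g_t+\frac12g_{dd}=0$ and $0\le g_d\le C/d$. In the collar, (11) therefore gives
$$\mathcal L\Theta=-\tfrac12(h_d/h)^2+(h_d/h+g_d)\big(h_d/h+O(L)\big)\ge-CL/d.$$
Outside the collar, $\mathcal L\Theta$ is bounded.

For small $\epsilon>0$, it follows that $\mathcal L(U+\epsilon\Theta)\ge0$. Also $U+\epsilon\Theta\to-\infty$ as $d\to0$, uniformly in $t\le T$. Hence $U+\epsilon\Theta\le\epsilon\sup\Theta$. Letting $\epsilon\to0$ gives
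$$v(x_1,t_1)-v(x_1,T)\le\Phi(x_1,t_1)\le C\rho^{1/2}.$$
The two choices of sign in $v$ prove (17).

*Step 3: Oscillation.* Fix $(x_1,t_1)\in\mathcal Q$, and let $d_1,\tau_1$ be the values of $d,\tau$ there. Let $\rho$ be a small fixed multiple of $d_1$, so that $d$ is comparable to $d_1$ on
$$W=\{|x-x_1|<\rho,\ \ t_1\le t\le\min(t_1+\rho^2,T)\}.$$
Fix a small $c_0>0$. If $d_1\ge c_0\sqrt{\tau_1}$, then (17) gives $\operatorname{osc}_Wz\le Cd_1^{1/2}$.

Otherwise, we use the cylinders $D_\rho$ of Appendix C, based at time $t_1$ and at the boundary point nearest to $x_1$. Let $\rho_1$ be a small fixed multiple of $\sqrt{\tau_1}$, so that $\mathcal L$ is repelling on $D_{\rho_1}$. For $c_0$ small enough, $W\subset D_{Cd_1}\subset D_{\rho_1}$. By (17), $\operatorname{osc}_{D_{\rho_1}}z\le C\rho_1^{1/2}$. Lemma 4(ii) in Appendix C, applied to (16) with $\theta=\frac12$, gives
$$\operatorname{osc}_Wz\le C(d_1/\rho_1)^\alpha\rho_1^{1/2}\le Cd_1^\alpha.$$

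*Step 4: Derivatives.* Rescale $W$ parabolically to unit radius. In the new variables, the functions $\rho b$, $hM/\xi$ and $\rho^{3/2}F$ have uniformly bounded $C^1$ norms in $(x,t,z)$. This follows from (9), (14) and their formulas, because the cancellations used in Lemma 2 are identities throughout the collar.

By (P1) of Appendix A, the rescaled gradient of $z$ is bounded in a Hölder norm on a smaller cylinder. We may therefore regard (10) as a linear equation for $z-z(x_1,t_1)$ with Hölder coefficients. Its source has norm $O(\rho^{1/2})$. If $W$ meets $t=T$, the derivatives of the terminal data are $O(\rho)$. The Schauder estimate (P2) gives
$$\rho|\nabla z|+\rho^2|D^2z|\le C\big(\operatorname{osc}_Wz+\rho^{1/2}\big)\le Cd_1^\alpha$$
at $(x_1,t_1)$. ∎

### B. The Zero-Risk Policy

**Lemma 3.** As $\eta\to\infty$, $J^\eta$ increases locally uniformly in $\mathcal Q$ to a smooth solution $J^\infty$ of $\mathcal H[J]=0$. The feedback $u^\infty=-R^{-1}G^\top\nabla J^\infty$ is admissible, has $P_{\rm fail}=0$, and has cost $\mathcal C^*(0)=J_0^\infty$. Moreover, $Q^\eta\to Q^\infty$ in total variation.

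*Proof:* By Theorem 1, $ch\le e^{-J^\infty/\lambda}\le Ch$. Thus $J^\infty$ is locally bounded and tends to $+\infty$ at $\partial\mathcal X_s\times[t_0,T)$. By (P1) and (P2), it is a smooth solution and the convergence is locally uniform.

Let $\sigma_j$ be the exit times of the closed-loop process from compact sets exhausting $\mathcal Q$. Itô's formula gives
$$\mathbb E\Big[J^\infty(x(\sigma_j),\sigma_j)+\int_{t_0}^{\sigma_j}\big(\tfrac12|u^\infty|_R^2+V\big)dt\Big]=J_0^\infty.$$
All terms are nonnegative. Hence $u^\infty$ is admissible, and so it avoids the corner. Fatou's lemma gives $P_{\rm fail}(u^\infty)=0$ and $\mathcal C(u^\infty)\le J_0^\infty$.

By (6), every zero-risk policy costs at least $J_0^\eta$ for all $\eta$. This identifies $\mathcal C^*(0)$. Finally, (6) gives $\mathrm{KL}(Q^\infty\|Q^\eta)\le C(J_0^\infty-J_0^\eta)\to0$, and Pinsker's inequality completes the proof. ∎

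### C. Failure Density

Let $q^\eta(\cdot,t)$ be the density of $x(t)$ on $\{t<t_f\}$ under $u^\eta$. For finite $\eta$, the closed-loop drift is smooth up to $\partial\mathcal X_s$ before time $T$. Thus $q^\eta$ is a Dirichlet Green function. On the failure event, $(x(t_f),t_f)$ has the density
$$\pi^\eta=\tfrac12\nu^\top a\nabla q^\eta$$
with respect to surface measure and time. Its integral is $p(\eta)$. The following theorem is the central result.

**Theorem 2.** As $\eta\to\infty$,
$$e^{\eta/\lambda(y,t)}\,\pi^\eta(y,t)\longrightarrow\mu(y,t)\qquad\text{uniformly on }\partial\mathcal X_s\times[t_0,T).\tag{18}$$
The function $\mu$ is bounded and continuous. For $t_0<t<T$ it is positive and equals
$$\mu(y,t)=\tfrac12\,\nu^\top a\nu\ \lim_{s\downarrow0}\frac{q^\infty(y+s\nu,t)}{s}\exp\Big(\frac{J^\infty(y+s\nu,t)}{\lambda(y,t)}\Big).\tag{19}$$

*Proof:* Let $\eta\ge\eta_0$, $\xi=e^{-J^\eta/\lambda}$ and $r^\eta=q^\eta/(\xi d)$. For fixed $\eta$, the function $r^\eta$ extends continuously to $\partial\mathcal X_s\times[t_0,T)$. There $\xi=\delta$ and $\nabla d=\nu/\sqrt{\nu^\top a\nu}$, so
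$$\pi^\eta=\tfrac12\sqrt{\nu^\top a\nu}\;e^{-\eta/\lambda}\,r^\eta.\tag{20}$$
It remains to study the boundary values of $r^\eta$.

*Step 1: The equation for $r^\eta$.* The closed-loop drift equals $a\nabla\xi/\xi+\tilde b$, where
$$\tilde b=f-M\nabla\xi/\xi+(\log\xi)K\nabla\lambda.$$
Let $\mathcal A^\eta$ be the closed-loop space-time generator. Since (13) vanishes, every test function $\phi$ satisfies
$$\xi\,\mathcal A^\eta(\phi/\xi)=\partial_t\phi+\tfrac12\mathrm{Tr}(aD^2\phi)+\tilde b\cdot\nabla\phi+\tilde c\,\phi,$$
where
$$\tilde c=\frac{\nabla\xi^\top M\nabla\xi}{2\xi^2}+\frac{\nabla\lambda^\top a\nabla\xi}{\lambda\xi}+\beta_0.$$
Taking adjoints, we see that $\tilde q=q^\eta/\xi$ solves
$$\partial_t\tilde q=\tfrac12\sum_{i,j}\partial_{ij}(a_{ij}\tilde q)-\operatorname{div}(\tilde b\tilde q)+\tilde c\,\tilde q.\tag{21}$$

In the collar, (14) and (15) give
$$\frac{\nabla\xi}\xi=\frac{zh_d}\xi\nabla d+O(d^{\alpha-1}),\qquad \frac{D^2\xi}\xi=\frac{zh_{dd}}\xi\nabla d\,\nabla d^\top+O(d^{\alpha-2}),$$
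and $zh_d/\xi\le1/d$. By (7), the leading terms cancel in $\nabla d^\top M\nabla\xi$, in $\nabla\xi^\top M\nabla\xi$ and in $\mathrm{Tr}(MD^2\xi)$. Therefore
$$|\tilde b|\le C/d,\qquad|\tilde b\cdot\nabla d|\le Cd^{\alpha-1},\qquad|\operatorname{div}\tilde b|+|\tilde c|\le Cd^{\alpha-2}.$$
Substitute $\tilde q=d\,r^\eta$ in (21), and define
$$\mathcal L^-=-\partial_t+\tfrac12\mathrm{Tr}(aD^2)+\big(\operatorname{div}a-\tilde b+a\nabla d/d\big)\cdot\nabla.$$
In the collar we obtain
$$|\mathcal L^-r^\eta|\le C_3d^{\alpha-2}r^\eta,\qquad \mathcal L^-d=1/d+O(d^{\alpha-1}).\tag{22}$$
In particular, $\mathcal L^-$ is repelling on a thinner collar, uniformly in $\eta$ and for all $t<T$.

*Step 2: A uniform upper bound.* Put
$$v_\pm=r^\eta e^{\pm Nd^\alpha},\qquad \mathcal L_\pm=\mathcal L^-\mp N\,a\nabla(d^\alpha)\cdot\nabla.$$
By (8) and (22),
$$\pm\mathcal L_\pm v_\pm\ge\big(\tfrac14N\alpha-C_3-\tfrac12N^2d^\alpha\big)d^{\alpha-2}v_\pm.$$
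Choose $N$ large, and then $d_2<\frac12\min_td(x_0,t)$ small. On $\{d\le d_2\}$, both operators are then repelling and $\pm\mathcal L_\pm v_\pm\ge0$.

Near $\{d=d_2\}$, the closed-loop drift is uniformly bounded by Theorem 1. The density $q^\eta$ has mass at most one and vanishes there at time $t_0$. By (P4), $v_+\le C$ on $\{d=d_2\}$.

For $T'<T$, apply the maximum principle to $v_++\epsilon\log d$ on $\{d<d_2,\ t_0\le t\le T'\}$. This is legitimate because $v_+$ is bounded on that set for each fixed $\eta$. Letting $\epsilon\to0$ and $T'\to T$ gives $r^\eta\le C$ on $\{d\le d_2\}$.

*Step 3: Convergence.* Extend $r^\eta$ by zero to times slightly before $t_0$, using the drift $a\nabla d/d$ in $\mathcal L^-$ there. The extension is smooth on $\{0<d<d_2\}$. By Step 2 and (22), the time-reversed form of Lemma 4(ii) applies with $\theta=\alpha$. For some $\alpha'>0$, it gives
$$|r^\eta(x,t')-r^\eta(y,t)|\le C\rho^{\alpha'}\tag{23}$$
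whenever $\rho$ is small, $y\in\partial\mathcal X_s$, $t_0\le t<T$, $|x-y|<\rho$ and $t-\rho^2<t'\le t$.

By Lemma 3 and (P4), $r^\eta$ converges to $r^\infty=q^\infty e^{J^\infty/\lambda}/d$ locally uniformly on $\{0<d<d_2,\ t<T\}$. In (23), take $x=y+\rho\nu/2$ and $t'=t-\rho^2/2$. For fixed $\rho$, these points lie in a compact subset of that region. Hence
$$\limsup_{\eta,\eta'\to\infty}\ \sup_{y,t}|r^\eta(y,t)-r^{\eta'}(y,t)|\le2C\rho^{\alpha'}.$$
Since $\rho$ is arbitrary, the boundary values converge uniformly. With (20), this proves (18), and shows that $\mu$ is bounded and continuous.

Passing to the limit in (23) identifies the limiting boundary values with the trace of $r^\infty$. For fixed $t<T$, we have $d(y+s\nu,t)\sim s/\sqrt{\nu^\top a\nu}$ and $J^\infty(y+s\nu,t)=O(|\log s|)$. Also $\lambda(y+s\nu,t)=\lambda(y,t)+O(s)$. These facts give (19).

*Step 4: Positivity.* Fix $y\in\partial\mathcal X_s$ and $t\in(t_0,T)$, and choose a small $\rho$ with $t-\rho^2>t_0$. Since $\mathcal X_s$ is connected, the strong maximum principle gives $q^\infty>0$ in $\mathcal X_s\times(t_0,T)$. For large $\eta$, the function $v_-$ is therefore bounded below by a positive constant on the time-reversed cylinder $S_\rho$ of Appendix C. Lemma 4(i) bounds $v_-(y,t)$ below, uniformly in such $\eta$. Thus $\mu(y,t)>0$. ∎

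### D. Small Risk Tolerance

By Theorem 2 and Lemma 1(iv), $p$ is positive and continuous, and tends to zero. Each small $\Delta>0$ therefore has a dual variable $\eta^*$ with $p(\eta^*)=\Delta$, and $\eta^*\to\infty$ as $\Delta\to0$. Write $\ell=\log(1/\Delta)$. For $E\subset\Gamma$, let $P_E(u)$ be the probability that $(x(t_f),t_f)\in E$.

**Theorem 3.** The following statements hold as $\Delta\to0$.

(i) $\eta^*\sim\lambda_*\ell$ and $\mathcal C^*(0)-\mathcal C^*(\Delta)\sim\lambda_*\Delta\ell$.

(ii) If $E\subset\Gamma$ is nonempty and relatively open, and $\lambda_E=\sup_E\lambda$, then
$$P_E(u^{\eta^*})=\Delta^{\lambda_*/\lambda_E+o(1)}.\tag{24}$$

(iii) For each neighborhood $\mathcal N$ of $\Gamma_*$ there is a constant $C_{\mathcal N}$ such that, for small $\Delta$, every feasible policy satisfies
$$P_{\Gamma\setminus\mathcal N}(u)\le\frac{C_{\mathcal N}}{\ell}\big(\mathcal C(u)-\mathcal C^*(\Delta)+\Delta\big).\tag{25}$$

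*Proof:* For large $\eta$, (18) gives $P_E(u^\eta)\le Ce^{-\eta/\lambda_E}$. For each $\lambda'\in(0,\lambda_E)$, the set $E$ contains a compact set of positive measure on which $\lambda>\lambda'$ and $\mu>0$. Thus
$$P_E(u^\eta)=e^{-\eta/\lambda_E+o(\eta)}.$$
Taking $E=\Gamma$ gives $\eta^*\sim\lambda_*\ell$, and (ii) follows.

By Lemmas 1(iv) and 3,
$$\mathcal C^*(0)-\mathcal C^*(\Delta)=\eta^*\Delta+\int_{\eta^*}^\infty p(\eta)\,d\eta.\tag{26}$$
For any $\epsilon>0$, the integral is at most
$$\epsilon\eta^*\Delta+Ce^{-(1+\epsilon)\eta^*/\lambda_*}=\epsilon\eta^*\Delta+o(\Delta).$$
This proves (i).

For (iii), let $B$ be the event of failure outside $\mathcal N$. The upper bound above gives $Q^{\eta^*}(B)\le\Delta^{1+\epsilon}$ for some $\epsilon>0$ and all small $\Delta$. The variational inequality for relative entropy, applied to $\epsilon\ell\,\mathbf 1_B$, yields
$$\epsilon\ell\,Q^u(B)\le\mathrm{KL}(Q^u\|Q^{\eta^*})+\log\big(1+e^{\epsilon\ell}Q^{\eta^*}(B)\big)\le\mathrm{KL}(Q^u\|Q^{\eta^*})+\Delta.$$
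For feasible $u$, (6) bounds the entropy by $C(\mathcal C(u)-\mathcal C^*(\Delta))$. ∎

Theorem 3 shows that the failure distribution concentrates on $\Gamma_*$. This set does not involve $x_0$, $f$, $V$ or $\psi$. By (i) and (iii), any feasible policy that obtains a fraction $1-o(1)$ of the available saving has risk $o(\Delta)$ outside each neighborhood of $\Gamma_*$.

We next resolve the distribution near $\Gamma_*$.

**Theorem 4.** Let $n\ge2$, and suppose that $\lambda$ is independent of $t$ on $\Gamma$. Suppose that its maximum on $\partial\mathcal X_s$ is attained at finitely many points $y_i$, where the tangential Hessians $H_i$ of $\lambda_*/\lambda$ are positive definite. Put
$$\kappa_i=\frac{(2\pi)^{(n-1)/2}}{\sqrt{\det H_i}}\int_{t_0}^T\mu(y_i,t)\,dt,\qquad\kappa=\sum_i\kappa_i.$$
Then, as $\Delta\to0$,
$$\eta^*=\lambda_*\Big(\ell-\frac{n-1}2\log\ell+\log\kappa+o(1)\Big),\tag{27}$$
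$$\mathcal C^*(0)-\mathcal C^*(\Delta)=\lambda_*\Delta\Big(\ell-\frac{n-1}2\log\ell+\log\kappa+1+o(1)\Big).\tag{28}$$
Given failure, the exit occurs in a fixed small neighborhood of $y_i$ with probability tending to $\kappa_i/\kappa$. Given also this event, the pair $(\sqrt\ell\,(x(t_f)-y_i),\,t_f)$ converges in law to an independent pair. The first component is $N(0,H_i^{-1})$ on the tangent space, and the second has density proportional to $\mu(y_i,\cdot)$.

*Proof:* Put $s=\eta/\lambda_*$. By (18), $\pi^\eta=e^{-s\lambda_*/\lambda}(\mu+o(1))$ uniformly. The complement of small neighborhoods of the $y_i$ has mass $O(e^{-(1+c)s})$.

Near $y_i$, write the tangential coordinate as $v/\sqrt s$. The density of $(v,t)$, multiplied by $s^{(n-1)/2}e^s$, converges pointwise to $e^{-v^\top H_iv/2}\mu(y_i,t)$. It is dominated by $Ce^{-c|v|^2}$. Dominated convergence gives
$$p(\eta)\sim\kappa s^{-(n-1)/2}e^{-s}.$$
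It also gives the limit laws, since $s\sim\ell$ at $\eta=\eta^*$.

Solving $p(\eta^*)=\Delta$ yields (27). The same asymptotic formula gives $\int_{\eta^*}^\infty p\,d\eta\sim\lambda_*\Delta$, so (28) follows from (26). ∎

**Remark 1.** If $\lambda$ is constant on $\Gamma$, then (18) shows that the failure distribution converges in total variation to the normalized density $\mu$, which has full support. Concentration is thus decided by the normal component of (1) on the boundary alone.

## V. Examples

The examples below are analytical consequences of Section IV.

### A. Constant Matrices

Let $\Sigma,G,R$ be constant, with $K\succ0$. Every unit vector is a normal at some point of a smooth bounded domain. Hence $\lambda_*$ is the largest eigenvalue of $K^{-1}a$, for every safe set satisfying Assumption 1. Failures concentrate at the points where $a\nu=\lambda_*K\nu$.

In this class, the failure distribution is the same for all small $\Delta$ if and only if (1) holds. Sufficiency was noted in Section I-A. If (1) fails, some nonempty open set $E$ has $\lambda_E<\lambda_*$. By (24), its conditional probability is positive and tends to zero.

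### B. Input Velocity Model

The planar robot in [1, Section V-A] has $G=I$, $\Sigma=\sigma I$ and $R=I$. Replace the weight by $R=\operatorname{diag}(1,\gamma)$ with $\gamma>1$. Then
$$\lambda_*=\gamma\sigma^2,\qquad\lambda_*/\lambda=1+(\gamma-1)\nu_1^2.$$

Suppose first that the walls are axis-parallel, with smoothly rounded corners. By (18), $p(\eta)$ is asymptotic to a positive multiple of $e^{-\eta/(\gamma\sigma^2)}$. The probability of hitting a flat vertical wall is asymptotic to a positive multiple of $e^{-\eta/\sigma^2}$, and therefore of $\Delta^\gamma$. Doubling the price of vertical control changes this risk from order $\Delta$ to order $\Delta^2$.

Suppose instead that $\mathcal X_s$ is the unit disc. Theorem 4 places the failures near $(0,\pm1)$. Their horizontal coordinate is asymptotically Gaussian with variance $1/(2(\gamma-1)\ell)$. This holds even if the start and the target both lie near $(1,0)$.

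## VI. Conclusion

We determined where an optimal chance-constrained policy fails when the tolerance is small and the noise is nondegenerate. The failure density is a Boltzmann factor with a local temperature, multiplied by a prefactor obtained from the zero-risk problem. The matching condition makes this temperature constant and so hides the concentration that otherwise occurs.

Theorem 2 gives no convergence rate. Moreover, $\mu$ may be very small far from the nominal route, so concentration may become visible only at very small $\Delta$. Polygonal safe sets, boundary points with $G^\top\nu=0$, and degenerate noise, including the car model of [1], are not covered and remain topics for further work.

## Appendix

### A. Standard Parabolic Estimates

We use the following facts for smooth, uniformly positive definite $a$. Constants depend only on the coefficient bounds and the cylinders involved.

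**(P1)** [18, Chapter V] Suppose a bounded classical solution satisfies $\partial_tv+\frac12\mathrm{Tr}(aD^2v)+g=0$, where $g$ is a quadratic polynomial in $\nabla v$ with $C^1$ coefficients in $(x,t,v)$. Then a Hölder norm of $\nabla v$ on smaller cylinders is bounded in terms of $\sup|v|$. The estimate extends to portions of the lateral or terminal boundary that carry smooth data.

**(P2)** [18, Chapter IV] For linear equations with Hölder coefficients, a $C^{2,1}$ Hölder norm on a smaller cylinder is bounded linearly by $\sup|v|$ and a Hölder norm of the source. Up to a boundary portion, one adds the $C^3$ norm of the data. Smooth coefficients and data give smooth solutions.

**(P3)** (Weak Harnack inequality [19, Chapter VII]) Let $v\ge0$ satisfy $\partial_tv+\frac12\mathrm{Tr}(aD^2v)+b\cdot\nabla v\le0$ in a cylinder, with $b$ bounded and measurable. If $v\ge1$ on a fixed fraction of an interior cylinder, then $v\ge c$ on an interior cylinder lying at strictly earlier times.

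**(P4)** [19, Chapter VI] A nonnegative solution of a Fokker–Planck equation with bounded drift has local supremum and Hölder norms bounded by a constant times its $L^1$ norm on a larger cylinder. This holds up to the initial time wherever the initial data vanish.

### B. Proof of Lemma 1

(i) For $\theta\in(0,1)$, let $U=\theta J_1-J_2$. Convexity of $|\cdot|_K^2$ and $V\ge0$ give
$$\mathcal AU\ge-\frac{|\nabla U|_K^2}{2(1-\theta)}.$$
Thus $\mathcal Ae^{NU}\ge0$ for large $N$, and $e^{NU}$ is a bounded submartingale along the uncontrolled process. That process avoids the corner, so $U\le(1-\theta)\sup|J_1|$. Let $\theta\to1$.

(ii) Approximate $\psi$ by uniformly bounded smooth functions that are compatible with the lateral value $\eta$ and equal $\psi$ outside shrinking collars. The corresponding problems have uniformly bounded classical solutions [18, Chapter V, Section 6]. By (P1) and (P2), a subsequence converges to a solution that is smooth off the corner. The remaining claims follow from (i).

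(iii) Apply Itô's formula to $J^\eta$ up to the exit times from compact subsets of $\mathcal Q$, and complete the square. For $u=u^\eta$, boundedness of $J^\eta$ shows that the energy is finite. For any admissible $u$, the corner has probability zero, so bounded and monotone convergence give the identity in (6). Girsanov's theorem, with the same localization, gives
$$\mathrm{KL}(Q^u\|Q^\eta)\le\tfrac12\mathbb E\int_{t_0}^{t_f}|\Sigma^{-1}G(u-u^\eta)|^2dt.$$
This proves the inequality in (6).

(iv) Add (6) for the pair $(u^{\eta'},\eta)$ to (6) for the pair $(u^\eta,\eta')$. We obtain
$$c\,\mathrm{KL}(Q^{\eta'}\|Q^\eta)\le(\eta'-\eta)\big(p(\eta)-p(\eta')\big)\le|\eta'-\eta|.$$
Hence $p$ is nonincreasing, and it is continuous by Pinsker's inequality. By (6), the difference quotient of $J_0^\eta$ lies between $p(\eta)$ and $p(\eta')$, which gives the derivative. Finally, if $p(\eta)=\Delta$ and $u$ is feasible, (6) gives
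$$\mathcal C(u)\ge\mathcal C(u^\eta)+\tfrac12\mathbb E\int_{t_0}^{t_f}|u-u^\eta|_R^2dt.\qquad∎$$

### C. A Boundary Estimate for Repelling Operators

For $y\in\partial\mathcal X_s$ and a time $t_1$, define
$$D_\rho=\{x\in\mathcal X_s:|x-y|<\rho\}\times[t_1,t_1+\rho^2),$$
$$S_\rho=\{|x-y-\tfrac\rho2\nu(y)|<\tfrac\rho8\}\times[t_1+\tfrac12\rho^2,\ t_1+\tfrac34\rho^2].$$
All radii are below a fixed geometric constant, so that $S_\rho\subset D_\rho$ and $D_\rho$ lies in the collar. We state the lemma for operators containing $+\partial_t$. For $-\partial_t$, reflect the cylinders about $t_1$.

**Lemma 4.** Let $\mathcal L$ be repelling on $D_{\rho_1}$, and let $\rho\le\rho_1$.

(i) There are $c,\epsilon>0$ with the following property. If $v\in C^{2,1}(D_\rho)$ satisfies $v\ge0$ and $\mathcal Lv\le0$, and $v\ge1$ on at least half of $S_\rho$ in measure, then $v\ge c$ on $D_{\epsilon\rho}$.

(ii) Let $\theta\in(0,1]$. Suppose $v\in C^{2,1}(D_{\rho_1})$ satisfies $|v|\le\Lambda$ and $|\mathcal Lv|\le\Lambda(|\nabla v|^2+d^{\theta-2})$. Then, for some $\alpha\in(0,\theta)$,
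$$\operatorname{osc}_{D_\rho}v\le C(\rho/\rho_1)^\alpha\big(\operatorname{osc}_{D_{\rho_1}}v+\rho_1^\theta\big).$$

The constants depend only on $a$, the geometry, the bound on $d|b|$, and, in (ii), on $\Lambda$ and $\theta$.

*Proof:* (i) On the region $\{d<\epsilon_1\rho,\ |x-y|<\rho/2,\ t_1\le t<t_1+\rho^2/4\}$, put
$$\Phi=\frac12+\frac d{2\epsilon_1\rho}-\frac{4(|x-y|^2+t-t_1)}{\rho^2}.$$
For a small fixed $\epsilon_1$,
$$\mathcal L\Phi\ge\frac1{\rho d}\Big(\frac3{8\epsilon_1}-C\Big)\ge0.$$
Also $\Phi\le1$, and $\Phi\le0$ where $|x-y|=\rho/2$ or $t=t_1+\rho^2/4$.

At distance at least $c\epsilon_1\rho$ from $\partial\mathcal X_s$, the drift is bounded after parabolic rescaling by $\rho$. Applying (P3) along a chain of boundedly many interior cylinders gives $v\ge c_1$ on the face $d=\epsilon_1\rho$ of the region.

For $s>0$, (8) shows that $c_1\Phi-v+s\log d$ is a subsolution. It is nonpositive on the faces just considered, and tends to $-\infty$ as $d\to0$. It is therefore nonpositive throughout. Letting $s\to0$ gives $v\ge c_1\Phi\ge c_1/4$ on $D_{\epsilon\rho}$, for small $\epsilon$.

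(ii) Let $\omega=\operatorname{osc}_{D_\rho}v$. One of the functions $v-\inf_{D_\rho}v$ and $\sup_{D_\rho}v-v$ is at least $\omega/2$ on half of $S_\rho$. Call it $g$. For large fixed $N$ and $A$, (8) shows that
$$\tilde g=1-e^{-Ng}+A\Big(\sup_{D_\rho}d^\theta-d^\theta\Big)$$
is nonnegative and satisfies $\mathcal L\tilde g\le0$. Since $0\le g\le2\Lambda$, we have $cg\le1-e^{-Ng}\le Ng$. Part (i) therefore gives $g\ge c_2\omega-C\rho^\theta$ on $D_{\epsilon\rho}$, for some $c_2\in(0,1)$. Hence
$$\operatorname{osc}_{D_{\epsilon\rho}}v\le(1-c_2)\operatorname{osc}_{D_\rho}v+C\rho^\theta.$$
Choose $\alpha\in(0,\theta)$ with $\epsilon^\alpha>1-c_2$, and iterate over the radii $\epsilon^j\rho_1$. ∎
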